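\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mle}{\mathcal{M}_{\le}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\ORTH}{\mathrm{R}^{\mathrm{ORTH}}}
\newcommand{\KLS}{\mathrm{R}^{\mathrm{KLS}}}
\newcommand{\KSL}{\mathrm{R}^{\mathrm{KSL}}}
\newcommand{\HSVD}{\mathrm{R}^{\mathrm{HSVD}}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\uf}[1]{^{\langle #1\rangle}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Second-order retractions on tree tensor manifolds\\ with constants independent of the tree}
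\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Séguin, Ceruti and Kressner proved that one step of the unconventional integrator for dynamical low-rank approximation defines a second-order retraction on fixed-rank matrices, the KLS retraction. We extend this result to every manifold of tree tensor networks of fixed rank and make it quantitative. Let $\sigma$ be the smallest nonzero singular value among the edge unfoldings of the base point. For tangent vectors with $\norm{Z}\le\sigma/8$, the KLS retraction is within $6\norm{Z}^3/\sigma^2$ of the exponential map, whatever the tree, the mode sizes and the ranks. The exponent three is optimal. Bounds of the same form hold for projector splitting and for leaves-to-root SVD truncation. The proof rests on two further results: a closed formula for the orthographic retraction, valid for $\norm{Z}<\sigma$, and the curvature bound $\sqrt{2(n-1)/n}\,/\sigma$ for trees with $n$ vertices, which is attained by rank-one tensors.
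\end{abstract}

\section{Introduction}

Optimization and time integration on manifolds of low-rank matrices and tensors both need a way to move along a tangent vector without leaving the manifold. Retractions serve this purpose. Those of second order follow geodesics up to a cubic error, and they allow one to prescribe the acceleration of a curve as well as its velocity~\cite{AM,Boumal}.

Integrators for dynamical low-rank approximation (DLRA) are a source of such maps. For matrices, Absil and Oseledets~\cite{AO} obtained a second-order retraction, called KSL, from the projector-splitting integrator. Séguin, Ceruti and Kressner~\cite[\S3.3.1]{SCK} did the same for the unconventional integrator of Ceruti and Lubich~\cite{CL}. They showed that the resulting KLS retraction differs from the orthographic retraction by $o(\norm{Z}^3)$. Their argument is asymptotic, and it depends on a formula for the orthographic retraction that was available only for matrices. They asked whether the connection persists for tensors, for which they knew neither such a formula nor any retraction with a cheap inverse. They also asked about the parallel integrator of~\cite{CKL}.

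We answer these questions. Our setting is an arbitrary tree tensor network of fixed rank, which covers matrices, Tucker tensors, tensor trains (TT) and hierarchical tensors. Let $\sigma(X)$ be the smallest nonzero singular value among the edge unfoldings of $X$. The main result, Theorem~\ref{thm:main}, states that for tangent vectors with $\norm{Z}\le\sigma(X)/8$,
\[
\norm{\KLS_X(Z)-\ORTH_X(Z)}\le 5\,\frac{\norm{Z}^3}{\sigma(X)^2},
\qquad
\norm{\KLS_X(Z)-\Exp_X(Z)}\le 6\,\frac{\norm{Z}^3}{\sigma(X)^2}.
\]
The constants are absolute. The theorem also covers projector splitting and the usual leaves-to-root SVD truncations. The cubic order is optimal in both inequalities. In particular, the $o(\norm{Z}^3)$ agreement found in~\cite{SCK} fails in general for Tucker tensors and tensor trains. Along the way we obtain the orthographic retraction in closed form, and a sharp curvature bound that stays bounded as the tree grows.

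Several earlier results are close to ours. Absil and Malick~\cite{AM} proved that the orthographic retraction and the metric projection exist locally and are of second order on any submanifold. The truncated higher-order SVD (HOSVD), its sequential variant and the TT-SVD are known to be retractions~\cite{KSV,LZ,Steinlechner}, and projector splitting on trees is tested as a retraction in~\cite[\S7]{CLW}. We are not aware of a proof of the second-order property for these tensor algorithms. The curvature estimates for tensor trains and hierarchical tensors in~\cite{BEU,BZ,LRSV}, when expressed through $\sigma(X)$, have constants that grow with the tensor order. Higher-order approximations of the matrix SVD retraction are developed in~\cite{ChL}. The recent high-order integrators of~\cite{HKS,Zhang,ZH} address a different question, namely time-stepping errors that are uniform in small singular values. Our bounds are uniform in the tree, but they depend on $\sigma(X)$.

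\paragraph{Outline} Section~\ref{s:prelim} fixes the notation. The curvature bound and the orthographic retraction are treated in Section~\ref{s:geometry}. Section~\ref{s:main} contains the main theorem, its sharpness and the parallel matrix integrator. Section~\ref{s:time} draws a consequence for time stepping, and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Differential geometry}

Let $\M$ be an embedded submanifold of a finite-dimensional Euclidean space $\E$, with the induced metric. We write $T_X\M$ and $N_X\M$ for the tangent and normal spaces at $X$, $\Pi(X)$ for the orthogonal projector onto $T_X\M$, and $\Exp_X$ for the exponential map. For a curve $\gamma$ on $\M$, primes denote derivatives in $\E$. The intrinsic acceleration is $\ddot\gamma=\Pi(\gamma)\gamma''$, and the second fundamental form satisfies $\II(\gamma',\gamma')=(I-\Pi(\gamma))\gamma''$. The Frobenius norm is $\norm{\cdot}$ and the spectral norm is $\norm{\cdot}_2$.

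\paragraph{Retractions.} A retraction is a smooth map $(X,Z)\mapsto\R_X(Z)\in\M$, defined near the zero section of the tangent bundle, such that each curve $\gamma(t)=\R_X(tZ)$ has $\gamma(0)=X$ and $\gamma'(0)=Z$. It is of second order if also $\ddot\gamma(0)=0$. By Taylor's theorem, a smooth map with $\R_X(tZ)=\Exp_X(tZ)+O(t^3)$ for all $(X,Z)$ is a second-order retraction.

\subsection{Tree tensor networks}

Fix a rooted tree with vertices $1,\dots,n$, where $n\ge2$. Children are numbered before their parents, so the root is $n$. The set of children of $v$ is $\ch(v)$. Let $\E=\bigotimes_{v}\mathbb{R}^{m_v}$, where $m_v=1$ is allowed. The unfolding $A\uf{v}$ of $A\in\E$ is the matrix whose rows are indexed by the factors of $v$ and its descendants, and whose columns are indexed by the remaining factors. In particular, $A\uf{n}$ is a column vector. Given positive integers $r_1,\dots,r_{n-1}$, put
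\[
\M=\{X:\operatorname{rank}X\uf{v}=r_v\text{ for }v<n\},\qquad
\Mle=\{X:\operatorname{rank}X\uf{v}\le r_v\text{ for }v<n\}.
\]
We assume $\M\neq\emptyset$. A path rooted at one end gives tensor trains. A star rooted at its center, with $m_n=1$, gives Tucker tensors. Matrices arise both from the path with two vertices and from the star with two leaves. The function
\[
\sigma(X)=\min_{v<n}\sigma_{r_v}(X\uf{v})
\]
is $1$-Lipschitz, and $\M$ is the part of the closed set $\Mle$ on which it is positive.

An operator on some of the tensor factors is extended to $\E$ by the identity. Thus, if $L$ acts on the row factors of $v$ and a symmetric $W$ acts on its column factors, then $(LWA)\uf{v}=LA\uf{v}W$. Ranks of such operators are counted before extension. All projectors are orthogonal, and $P\le Q$ denotes inclusion of their ranges.

\paragraph{Nested projectors.} Let $P_v$ be a projector of rank $r_v$ on the row factors of $v$, for each $v<n$, and set $P_n=0$. We call this family \emph{nested} if
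\[
P_v\le H_v:=\prod_{c\in\ch(v)}P_c\qquad\text{for all }v,
\]
where empty products equal $I$. Nested projectors commute. Let $F_v$ be the product of the $P_w$ over those $w<v$ that are not descendants of $v$. It acts on the column factors of $v$. Define
\[
D_v=H_v-P_v,\qquad E_v=D_vF_v,\qquad G_v=P_1\cdots P_v,\qquad G_0=I.
\]
Then $G_{v-1}=H_vF_v$ and $G_v=P_vF_v$, so $E_v=G_{v-1}-G_v$. Hence the $E_v$ are mutually orthogonal projectors, with
\begin{equation}\label{eq:telescope}
\sum_{v\le k}E_v=I-G_k,\qquad \sum_{v>k}E_v=G_k .
\end{equation}

\paragraph{Tangent space.} For $X\in\M$ and $v<n$, let $P_v$ and $Q_v$ project onto the column space and the row space of $X\uf{v}$, and set $Q_n=I$. A projector that fixes $X$ dominates $P_v$ if it acts on the row factors of $v$, and it dominates $Q_v$ if it acts on the column factors. It follows that $(P_v)$ is nested, that $Q_v\le F_v$, and that
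\begin{equation}\label{eq:child}
P_cQ_c\le H_vQ_v\qquad\text{for }c\in\ch(v).
\end{equation}
The set $\M$ is an embedded submanifold, with tangent projector
\begin{equation}\label{eq:Pi}
\Pi(X)=\sum_{v=1}^nD_vQ_v=\sum_{v=1}^nE_vQ_v,\qquad I-\Pi(X)=\sum_{v<n}E_v(I-Q_v);
\end{equation}
see~\cite{CLW,LOV,UV}. Each sum consists of mutually orthogonal projectors. The proofs of Theorems~\ref{thm:curv} and~\ref{thm:orth} use~\eqref{eq:Pi} only as a definition. They show that, near $X$, the set $\M$ is the graph of a smooth function over the range of $\Pi(X)$ with zero derivative at $X$, so they also establish this description for every tree.

Since $H_vQ_v=D_vQ_v+P_vQ_v$, induction from the root with~\eqref{eq:child} gives $H_vQ_v\le\Pi(X)$. Therefore
\begin{equation}\label{eq:normal}
\Pi(X)\Delta=0\quad\Longleftrightarrow\quad H_vQ_v\Delta=0\text{ for all }v .
\end{equation}
A curve on $\M$ unfolds to a curve of matrices of rank $r_v$. Hence every $Z\in T_X\M$ satisfies
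\begin{equation}\label{eq:block}
(I-P_v)Z\uf{v}(I-Q_v)=0,\qquad v<n .
\end{equation}

\paragraph{Angles.} Let $v<n$. Writing $P_v$ and $Q_v$ with the pseudoinverse of $X\uf{v}$ gives, for matrices $L$ of suitable size,
\begin{equation}\label{eq:pinv}
\norm{LP_v}_2\le\frac{\norm{LX\uf{v}}_2}{\sigma(X)},\qquad
\norm{Q_vL}_2\le\frac{\norm{X\uf{v}L}_2}{\sigma(X)} .
\end{equation}
A projector $W$ of the same rank as $Q_v$ satisfies $\norm{W-Q_v}_2=\norm{Q_v(I-W)}_2$. Thus, for every matrix $B$ of the size of $X\uf{v}$,
\begin{equation}\label{eq:angle}
\norm{W-Q_v}_2\le\frac{\norm{X\uf{v}-B}+\norm{B(I-W)}_2}{\sigma(X)} .
\end{equation}

\section{Curvature and the orthographic retraction}\label{s:geometry}

\subsection{A sharp curvature bound}

Splitting the identity along the network and estimating each piece by an angle is the usual route to curvature bounds; compare~\cite{BEU,BZ}. To avoid a factor that grows with $n$, we bound the angle at a vertex by the components of $Y-X$ at later vertices only.

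\begin{theorem}\label{thm:curv}
Let $\kappa=\sqrt{2(n-1)/n}<\sqrt2$. For all $X\in\M$ and $Y\in\Mle$,
\begin{equation}\label{eq:curv}
\norm{(I-\Pi(X))(Y-X)}\le\frac{\kappa}{2\sigma(X)}\norm{Y-X}^2 .
\end{equation}
On every tree, $\kappa$ is optimal when all $r_v=1$ and all $m_v\ge2$.
\end{theorem}

\begin{proof}
Put $\Delta=Y-X$ and $a_v=\norm{E_v\Delta}$, so that $\sum_va_v^2=\norm{\Delta}^2$. Fix $v<n$. The matrix $Y\uf{v}F_v$ has rank at most $r_v$. Let $W$ be a projector of rank $r_v$ whose range contains its row space. The matrix $B=P_vY\uf{v}F_v=(G_vY)\uf{v}$ satisfies $B(I-W)=0$, and $G_vX=X$. By~\eqref{eq:angle} and~\eqref{eq:telescope},
\[
\norm{W-Q_v}_2^2\le\frac{\norm{G_v\Delta}^2}{\sigma(X)^2}=\frac1{\sigma(X)^2}\sum_{w>v}a_w^2 .
\]
Since $E_vX=0$, we have $(E_v\Delta)\uf{v}=D_vY\uf{v}F_v=(E_v\Delta)\uf{v}W$. Consequently
\[
\norm{E_v(I-Q_v)\Delta}=\norm{(E_v\Delta)\uf{v}(W-Q_v)}\le a_v\norm{W-Q_v}_2 .
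\]
Summing the squares with~\eqref{eq:Pi} and using the Cauchy--Schwarz inequality, we get
\[
\sigma(X)^2\norm{(I-\Pi(X))\Delta}^2\le\sum_{v<w}a_v^2a_w^2
=\frac12\Big(\norm{\Delta}^4-\sum_va_v^4\Big)\le\frac{n-1}{2n}\norm{\Delta}^4 .
\]
This is~\eqref{eq:curv}.

For optimality, take $X=e_1^{\otimes n}$ and $Y=(e_1+te_2)^{\otimes n}$. Then $\sigma(X)=1$, and the range of $\Pi(X)$ is spanned by the products with at most one factor different from $e_1$. We have $\norm{\Delta}^2=nt^2+O(t^4)$, while the normal part of $\Delta$ has norm $\sqrt{n(n-1)/2}\,t^2+O(t^4)$. The quotient tends to $\kappa/2$ as $t\to0$.
\end{proof}

The extremal curvature of rank-one tensors was determined by Breiding and Eggleston~\cite{BE}. Theorem~\ref{thm:curv} shows that, relative to $\sigma(X)$, higher ranks are no worse.

\begin{corollary}\label{cor:curv}
Let $X\in\M$ and $\xi,\eta\in T_X\M$. Then
\[
\norm{\II(\xi,\eta)}\le\frac{\kappa\norm{\xi}\norm{\eta}}{\sigma(X)},\qquad
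\norm{\mathrm{D}\Pi(X)[\xi]}_2\le\frac{\kappa\norm{\xi}}{\sigma(X)} .
\]
If $N\in N_X\M$ and $\norm{N}<\sigma(X)/\kappa$, then $X$ is the unique point of $\Mle$ closest to $X+N$.
\end{corollary}

\begin{proof}
Inserting a curve with velocity $\xi$ into~\eqref{eq:curv} gives the first bound for $\eta=\xi$. For each unit normal $N$, the form $\langle N,\II(\cdot,\cdot)\rangle$ is symmetric, so its norm is attained on the diagonal. This gives the first bound in general. The operator $\mathrm{D}\Pi(X)[\xi]$ is symmetric, exchanges tangent and normal vectors, and equals $\II(\xi,\cdot)$ on $T_X\M$. This gives the second bound. Finally, for $Y\in\Mle$,
\[
\norm{X+N-Y}^2-\norm{N}^2=\norm{Y-X}^2-2\langle N,Y-X\rangle
\ge\Big(1-\frac{\kappa\norm{N}}{\sigma(X)}\Big)\norm{Y-X}^2 .\qedhere
\]
\end{proof}

\subsection{The orthographic retraction}

The orthographic retraction $\ORTH_X(Z)$ is the point of $(X+Z+N_X\M)\cap\M$ closest to $X+Z$~\cite{AM}. To compute it, choose orthonormal bases $U_v$ and $V_v$ of the column and row spaces of $X\uf{v}$ for $v<n$. Put $V_n=1$ and $\hat U_v=I_{m_v}\otimes\bigotimes_{c\in\ch(v)}U_c$. For $A\in\E$, define the small matrices
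\[
C_v(A)=\hat U_v^\top A\uf{v}V_v\quad(v\le n),\qquad S_v(A)=U_v^\top A\uf{v}V_v\quad(v<n).
\]
They are the coordinates of $H_vQ_vA$ and $P_vQ_vA$. Algorithm~\ref{alg:orth} forms the network with the $C_v$ at the vertices and the $S_v^{-1}$ on the edges. This is the recovery formula of generalized Nyström approximation, as used for tensor trains in~\cite{KVV} and for trees in~\cite{BV}. Here the random sketches of those works are replaced by the bases of $X$.

\begin{algorithm}[ht]
\caption{Orthographic retraction on a tree}\label{alg:orth}
\textbf{Input:} $X\in\M$, $Z\in T_X\M$, $A=X+Z$.
\begin{algorithmic}[1]
\For{$v=1,\dots,n$}
\State $\hat B_v=I_{m_v}\otimes\bigotimes_{c\in\ch(v)}B_c$; \Comment{kept in factored form}
\State if $v<n$, set $B_v=\hat B_v\,C_v(A)\,S_v(A)^{-1}$;
\EndFor
\State \Return the tensor $Y$ with $Y\uf{n}=\hat B_nC_n(A)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:orth}
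Let $X\in\M$ and $Z\in T_X\M$ with $\norm{Z}<\sigma(X)$. Then $X+Z+N_X\M$ meets $\Mle$ in exactly one point, the output $Y$ of Algorithm~\ref{alg:orth}. This point depends smoothly on $(X,Z)$ and satisfies $\sigma(Y)\ge\sigma(X)-\norm{Z}$. Hence $Y=\ORTH_X(Z)\in\M$, and the inverse retraction is $Y\mapsto\Pi(X)(Y-X)$.

The radius is optimal at every $X$: there is a tangent vector of norm $\sigma(X)$ along which $\ORTH_X$ converges to a point outside $\M$.
\end{theorem}

\begin{proof}
Write $C_v=C_v(A)$ and $S_v=S_v(A)$. The smallest singular value of $S_v$ is at least $\sigma(X)-\norm{Z}>0$, so the algorithm is well defined. By~\eqref{eq:normal}, a tensor $Y$ lies in $A+N_X\M$ exactly when $C_v(Y)=C_v$ for all $v$. In that case also $S_v(Y)=S_v$, which gives the bound on $\sigma(Y)$.

\emph{Uniqueness.} Let $Y\in\Mle$ lie in $A+N_X\M$, and put $B_v=Y\uf{v}V_vS_v^{-1}$ for $v<n$. Then $U_v^\top B_v=I$. As $Y\uf{v}$ has rank at most $r_v$, the columns of $B_v$ span its column space, and so $B_vU_v^\top Y=Y$. Applying this to all children of a vertex $v$ gives
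\[
Y\uf{v}V_v=\hat B_v\hat U_v^\top Y\uf{v}V_v=\hat B_vC_v .
\]
Thus the $B_v$ and $Y$ obey the recursion of the algorithm.

\emph{Existence.} Now let $B_v$ and $Y$ be produced by the algorithm. Unrolling the recursion from the root down to a vertex $c<n$ shows that $Y\uf{c}=B_cL_c$ for some matrix $L_c$. Hence $Y\in\Mle$.

We first show that $U_v^\top B_v=I$, by induction from the leaves. Nestedness gives $U_v=\hat U_vT_v$ with $T_v=\hat U_v^\top U_v$, and thus $T_v^\top C_v=S_v$. The induction hypothesis gives $\hat U_v^\top\hat B_v=I$, so $U_v^\top B_v=T_v^\top C_vS_v^{-1}=I$.

Next we show that $Y\uf{v}V_v=\hat B_vC_v$, by induction from the root, where this is the definition of $Y$. If it holds at $v$, then $C_v(Y)=C_v$. By~\eqref{eq:child}, it follows that $S_c(Y)=S_c$ for every child $c$. Since $S_c(Y)=U_c^\top B_cL_cV_c=L_cV_c$, we obtain $Y\uf{c}V_c=B_cS_c=\hat B_cC_c$. This closes the induction. Therefore $C_v(Y)=C_v$ for all $v$, as required. Smoothness follows because the bases can locally be chosen to depend smoothly on $X$.

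\emph{Optimality.} Let $u,w$ be left and right singular vectors of an unfolding $X\uf{v}$ for the singular value $\sigma(X)$, and let $Z\uf{v}=-\sigma(X)uw^\top$. Then $Z=P_vQ_vZ$ is tangent, and
\[
X+tZ=(I-tuu^\top)X=(I-tww^\top)X .
\]
For each unfolding, one of these two operators acts only on its rows or only on its columns. Hence $X+tZ\in\Mle$, and uniqueness gives $\ORTH_X(tZ)=X+tZ$ for $0\le t<1$. At $t=1$, the rank at $v$ drops.
\end{proof}

No full tensor is formed in the algorithm. A tangent vector is stored through the matrices $\delta_v=\hat U_v^\top D_vZ\uf{v}V_v$. Then $C_n=C_n(X)+\delta_n$, and $C_v=T_vS_v+\delta_v$ for $v<n$. For $c\in\ch(v)$, the matrix $S_c$ is the contraction of $C_v$ with the coefficients of $V_c$ in the product basis formed by $V_v$, $I_{m_v}$ and the bases $U_{c'}$ of the siblings of $c$. One pass from the root therefore yields all cores. For tensor trains with mode sizes at most $m$ and ranks at most $r$, this costs $O(nmr^3)$ operations, as does the inverse retraction.

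All other maps will be compared with $\ORTH$ through the following lemma. Every construction in this paper commutes with positive scaling of $(X,Z)$, so we normalize $\sigma(X)=1$ in the estimates.

\begin{lemma}\label{lem:chart}
Let $\sigma(X)=1$, let $Z\in T_X\M$ with $\norm{Z}\le1/5$, and put $A=X+Z$. Then
\begin{equation}\label{eq:quad}
\norm{\ORTH_X(Z)-X}\le1.1\norm{Z},\qquad\norm{\ORTH_X(Z)-A}\le\norm{Z}^2 .
\end{equation}
Moreover, every $Y\in\Mle$ with $\norm{\Pi(X)(Y-X)}\le1/5$ lies in $\M$ and satisfies
\begin{align}
\norm{\Pi(Y)-\Pi(X)}_2&\le2\norm{Y-X},\label{eq:PiLip}\\
\norm{Y-\ORTH_X(Z)}&\le1.1\norm{\Pi(X)(A-Y)}\label{eq:compare1}\\
&\le1.1\big(\norm{\Pi(Y)(A-Y)}+2\norm{Y-X}\norm{A-Y}\big).\label{eq:compare2}
\end{align}
\end{lemma}

\begin{proof}
Let $\gamma(t)=\ORTH_X(tZ)$ and $s(t)=\norm{\Pi(\gamma(t))-\Pi(X)}_2$ for $t\in[0,1]$. Theorem~\ref{thm:orth} gives $\sigma(\gamma(t))\ge4/5$ and $\Pi(X)\gamma'(t)=Z$. If $s(t)\le2/5$, then each $\xi\in T_{\gamma(t)}\M$ has $\norm{(I-\Pi(X))\xi}\le\frac25\norm{\xi}$, and hence
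\begin{equation}\label{eq:lift}
\norm{\xi}\le\tfrac5{\sqrt{21}}\norm{\Pi(X)\xi}\le1.1\norm{\Pi(X)\xi}.
\end{equation}
As long as $s\le2/5$ on $[0,t]$, Corollary~\ref{cor:curv} therefore gives
\[
s(t)\le\sqrt2\cdot\tfrac54\cdot1.1\,\norm{Z}\le1.95\norm{Z}<\tfrac25 .
\]
By continuity, this bound and~\eqref{eq:lift} hold on all of $[0,1]$.

The derivative of $\ORTH_X$ at $Z$ maps $\zeta\in T_X\M$ to a vector $\xi\in T_{\gamma(1)}\M$ with $\Pi(X)\xi=\zeta$. By~\eqref{eq:lift}, $\ORTH_X$ is thus $1.1$-Lipschitz on the ball of radius $1/5$. This proves the first bound in~\eqref{eq:quad}. The second follows from~\eqref{eq:curv}, because $1.1^2/\sqrt2<1$.

For $Y$ as in the statement, uniqueness in Theorem~\ref{thm:orth} gives $Y=\ORTH_X(\Pi(X)(Y-X))$. The bound on $s(1)$ for this tangent vector yields~\eqref{eq:PiLip}, and the Lipschitz bound yields~\eqref{eq:compare1}. Together they give~\eqref{eq:compare2}.
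\end{proof}

\section{DLRA algorithms and tensor retractions}\label{s:main}

\subsection{The KLS, KSL and SVD sweeps}

Algorithm~\ref{alg:sweep} builds a new nested family $(\tilde P_v)$ from the leaves to the root. Tildes mark the operators $\tilde D_v,\dots,\tilde H_v$ derived from this family. Symbols without a tilde still refer to $X$.

\begin{algorithm}[ht]
\caption{Leaves-to-root sweep}\label{alg:sweep}
\textbf{Input:} $X\in\M$, $Z\in T_X\M$, $A=X+Z$.
\begin{algorithmic}[1]
\For{$v=1,\dots,n-1$}
\State choose a projector $W_v$ of rank $r_v$ on the column factors of $v$;
\State let $\tilde P_v$ project onto the range of $\tilde H_vA\uf{v}W_v$;
\EndFor
\State \Return $\tilde G_{n-1}A$.
\end{algorithmic}
\end{algorithm}

We define three maps by specifying $W_v$.

\paragraph{The KLS retraction.} For $\KLS$, take $W_v=Q_v$. This is a unit step of the unconventional integrator for the constant vector field $Z$. Each basis is updated using the old row space and the new bases of the children, and a Galerkin step at the root ends the sweep. The star with two leaves gives the KLS retraction of~\cite{SCK}, and a general star gives the Tucker integrator of~\cite[\S5]{CL}. A general tree gives the recursion of~\cite{CLS} without basis augmentation.

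\paragraph{The KSL retraction.} For $\KSL$, let $W_v$ project onto the row space of $(\tilde F_vX)\uf{v}$. With the vertices in postorder, this is a unit step of the projector-splitting integrator~\cite{CLW,LOV} for the constant field $Z$. Indeed, a forward substep followed by its backward substep multiplies the current tensor by $\tilde P_v$. The path with two vertices gives the KSL retraction of~\cite{AO}.

\paragraph{SVD truncation.} For each $v<n$, fix a subset of $\{1,\dots,v-1\}$ that contains $\ch(v)$, and let $\tilde J_v$ be the product of the $\tilde P_w$ over this subset. For $\HSVD$, let $W_v$ project onto the span of the $r_v$ dominant right singular vectors of $(\tilde J_vA)\uf{v}$. Then $\tilde P_v$ projects onto the span of the corresponding left singular vectors. This covers the truncated HOSVD, its sequential variant and the TT-SVD.

\subsection{The second-order property}

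We write $\Pi_\M(A)$ for the point of $\M$ closest to $A$, when it exists and is unique.

\begin{theorem}\label{thm:main}
Let $\M$ be any manifold of tree tensor networks of fixed rank. Let $X\in\M$ and $Z\in T_X\M$ with $\norm{Z}\le\sigma(X)/8$. Then each $Y$ in the following table is a well-defined point of $\M$, and it satisfies
\[
\norm{Y-\ORTH_X(Z)}\le c\,\frac{\norm{Z}^3}{\sigma(X)^2},\qquad
\norm{Y-\Exp_X(Z)}\le(c+1)\frac{\norm{Z}^3}{\sigma(X)^2}
\]
with the constant shown:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
Y&\KLS_X(Z)&\KSL_X(Z)&\HSVD_X(Z)&\Pi_\M(X+Z)&\Exp_X(Z)\\\hline
c&5&7&7&3&1
\end{array}
\]
The maps $\KLS$, $\KSL$ and $\HSVD$ are second-order retractions.
\end{theorem}

Adding up the errors made at the $n$ vertices would not give absolute constants. The next lemma bounds the error at $v$ by a small multiple of $\norm{\tilde E_vX}$ instead. These components are orthogonal, and their total size is in turn controlled by the total error.

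\begin{lemma}\label{lem:sweep}
Let $\sigma(X)=1$ and $z=\norm{Z}\le1/8$. In each of the three sweeps, and for every $k<n$, the projectors $W_k$ and $\tilde P_k$ are well defined, have rank $r_k$ and depend smoothly on $(X,Z)$. Moreover,
\[
\norm{W_k-Q_k}_2\le1.3z,\qquad
\varepsilon_k:=\Big(\sum_{v\le k}\norm{\tilde D_vA}^2\Big)^{1/2}\le1.2z^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\tilde P_1,\dots,\tilde P_j$ have been constructed. Since $\tilde E_v\le\tilde D_v$, it follows from~\eqref{eq:telescope} that every projector $J\ge\tilde G_j$ satisfies
\begin{equation}\label{eq:partial}
\norm{A-JA}\le\varepsilon_j,\qquad
\norm{X-JA}\le z+\varepsilon_j,\qquad
\norm{X-JX}\le z+\varepsilon_j .
\end{equation}
We use induction on $k$, starting from $\varepsilon_0=0$. The induction hypothesis gives $z+\varepsilon_{k-1}\le1.15z$.

\emph{Step 1: the projector $W_k$.} For KLS there is nothing to prove.

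For KSL, the matrix $B=X\uf{k}\tilde F_k$ has rank at most $r_k$. By~\eqref{eq:partial}, it is within $1.15z<1$ of $X\uf{k}$. So its rank is $r_k$, and~\eqref{eq:angle} gives $\norm{W_k-Q_k}_2\le1.15z$.

For SVD truncation, $B=(\tilde J_kA)\uf{k}$ is again within $1.15z$ of $X\uf{k}$, so $\sigma_{r_k}(B)\ge1-1.15z$. This matrix arises from $A\uf{k}$ by left and right multiplication with projectors. Hence, by~\eqref{eq:quad},
\[
\sigma_{r_k+1}(B)\le\sigma_{r_k+1}(A\uf{k})\le\norm{A-\ORTH_X(Z)}\le z^2 ,
\]
where missing singular values are read as zero. There is thus a gap after the $r_k$th singular value, and~\eqref{eq:angle} gives $\norm{W_k-Q_k}_2\le1.15z+z^2\le1.3z$.

\emph{Step 2: the projector $\tilde P_k$.} We have $\sigma_{r_k}(X\uf{k}W_k)\ge\sigma_{r_k}(V_k^\top W_k)\ge1-1.3z$. With~\eqref{eq:partial} for $J=\tilde H_k$, this gives
\[
\sigma_{r_k}(\tilde H_kA\uf{k}W_k)\ge1-1.3z-1.15z>0 .
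\]
So $\tilde P_k$ has rank $r_k$. Projectors onto the column or row space of a matrix of constant rank are smooth, and so are projectors onto dominant singular subspaces when there is a gap. Hence $W_k$ and $\tilde P_k$ are smooth.

\emph{Step 3: the error at one vertex.} Fix $v\le k$ and put $K=\tilde D_vA\uf{v}$. By construction $KW_v=0$, so
\[
\norm{KQ_v}=\norm{K(Q_v-W_v)}\le1.3z\norm{K}\le\tfrac16\norm{K}.
\]
By~\eqref{eq:block}, we have $K(I-Q_v)=\tilde D_vP_vZ\uf{v}(I-Q_v)$. Together with~\eqref{eq:pinv}, this gives
\begin{equation}\label{eq:K}
\tfrac{35}{36}\norm{\tilde D_vA}^2\le\norm{K(I-Q_v)}^2
\le z^2\norm{\tilde D_vP_v}_2^2\le z^2\norm{\tilde D_vX}^2 .
\end{equation}
Next, $\tilde F_v\ge\tilde G_{k-1}$. So~\eqref{eq:pinv} and~\eqref{eq:partial} give $\norm{Q_v(I-\tilde F_v)}_2\le\norm{X-\tilde F_vX}\le1.15z\le1/6$. Therefore
\begin{equation}\label{eq:EX}
\norm{\tilde E_vX}^2=\norm{\tilde D_vX}^2-\norm{\tilde D_vX\uf{v}Q_v(I-\tilde F_v)}^2
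\ge\tfrac{35}{36}\norm{\tilde D_vX}^2 .
\end{equation}
Combining~\eqref{eq:K} and~\eqref{eq:EX} yields $\norm{\tilde D_vA}\le\frac{36}{35}z\norm{\tilde E_vX}$.

\emph{Step 4: summation.} Sum the squares over $v\le k$. By~\eqref{eq:telescope} and~\eqref{eq:partial},
\[
\varepsilon_k\le\tfrac{36}{35}z\norm{X-\tilde G_kX}\le\tfrac{36}{35}z(z+\varepsilon_k).
\]
Since $z\le1/8$, this implies $\varepsilon_k\le\frac{72}{61}z^2\le1.2z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\sigma(X)=1$, and put $z=\norm{Z}$ and $A=X+Z$. We prove the first inequality for each entry of the table. The second then follows from the triangle inequality.

\emph{The sweeps.} Let $Y=\tilde G_{n-1}A$. Since $\tilde P_vY=Y$ for $v<n$, we have $Y\in\Mle$. Lemma~\ref{lem:sweep} and~\eqref{eq:partial} give
\[
\norm{A-Y}\le\varepsilon_{n-1}\le1.2z^2,\qquad y:=\norm{Y-X}\le1.15z<\tfrac15 .
\]
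Thus $Y\in\M$, and comparing dimensions shows that $\tilde P_v$ projects onto the column space of $Y\uf{v}$. Let $\tilde Q_v$ project onto its row space. Taking $B=Y\uf{v}$ in~\eqref{eq:angle} gives $\norm{\tilde Q_v-Q_v}_2\le y$. Put $\omega=\max_v\norm{W_v-Q_v}_2$.

We apply~\eqref{eq:Pi} at the point $Y$. The root term $\tilde D_n=\tilde G_{n-1}$ annihilates $A-Y$. For $v<n$, we have $\tilde D_vY=0$ and $\tilde D_vA\uf{v}W_v=0$. Hence
\[
\norm{\Pi(Y)(A-Y)}^2=\sum_{v<n}\norm{\tilde D_vA\uf{v}(\tilde Q_v-W_v)}^2
\le(y+\omega)^2\varepsilon_{n-1}^2 .
\]
Now~\eqref{eq:compare2} gives
\[
\norm{Y-\ORTH_X(Z)}\le1.1(\omega+3y)\varepsilon_{n-1}\le1.32(\omega+3.45z)z^2 .
\]
For KLS, $\omega=0$ and the right-hand side is at most $5z^3$. For the other sweeps, $\omega\le1.3z$ and it is at most $7z^3$.

\emph{The metric projection.} Let $Y$ be a point of the closed set $\Mle$ closest to $A$. By~\eqref{eq:quad}, $\norm{A-Y}\le z^2$, and so $\norm{Y-X}\le9z/8<1/5$. Thus $Y\in\M$, and optimality gives $\Pi(Y)(A-Y)=0$. Since $z^2<\sigma(Y)/\sqrt2$, Corollary~\ref{cor:curv} shows that $Y$ is unique. Inequality~\eqref{eq:compare2} gives the bound $1.1\cdot2\cdot\frac98z^3\le3z^3$.

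\emph{The exponential map.} The geodesic $\gamma(t)=\Exp_X(tZ)$ has speed $z$, so $\norm{\gamma(t)-X}\le tz$. For $t\le1$, it stays in $\{Y\in\Mle:\norm{Y-X}\le1/8\}$, which is a compact subset of $\M$. It therefore exists on $[0,1]$, and $\sigma(\gamma(t))\ge7/8$ there. Its acceleration $\gamma''=\II(\gamma',\gamma')$ is normal at $\gamma(t)$, with norm at most $1.7z^2$ by Corollary~\ref{cor:curv}. From~\eqref{eq:PiLip} we get $\norm{\Pi(X)\gamma''(t)}\le3.4tz^3$. Taylor's formula gives
\[
\norm{\Pi(X)(\gamma(1)-A)}\le\int_0^1(1-t)\,3.4tz^3\,\mathrm{d}t\le0.6z^3 ,
\]
and~\eqref{eq:compare1} yields the bound with $c=1$.

Finally, the sweeps are smooth by Lemma~\ref{lem:sweep}, and they agree with $\Exp_X$ up to $O(\norm{Z}^3)$. They are therefore second-order retractions.
\end{proof}

\subsection{Sharpness}

Part (a) of the next proposition quantifies the closer agreement that~\cite{SCK} found for matrices. Part (b) shows that it does not extend to tensors.

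\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For matrices, represented on the star with two leaves, and for $\norm{Z}\le\sigma(X)/8$,
\[
\norm{\KLS_X(Z)-\ORTH_X(Z)}\le1.21\,\norm{Z}^4/\sigma(X)^3 .
\]
\item[(b)] In $\mathbb{R}^{3\times2\times2}$, for Tucker rank $(2,2,2)$ and for TT rank $(2,2)$, there are $X$ and $Z$ such that, for small $t$,
\[
\norm{\KLS_X(tZ)-\ORTH_X(tZ)}=|t|^3/\sqrt{1+t^2}.
\]
\item[(c)] For $2\times2$ matrices of rank one, there are $X$ and $Z$ such that $\KLS_X(tZ)-\Exp_X(tZ)$ is not $o(t^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\sigma(X)=1$, $A=X+Z$ and $Y=\ORTH_X(Z)$. At a leaf $v$, the matrix $B_v$ and the projector $\tilde P_v$ have the same range. So $\tilde P_1$ and $\tilde P_2$ project onto the column and row spaces of the matrix $Y$. By~\eqref{eq:angle} and~\eqref{eq:quad}, they are within $1.1\norm{Z}$ of $P_1$ and $P_2$ in the spectral norm. Since $A-Y$ is normal at $X$,
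\[
\KLS_X(Z)-Y=\tilde P_1\tilde P_2(A-Y)=\tilde P_1(I-P_1)\,\tilde P_2(I-P_2)\,(A-Y).
\]
The claim follows from $\norm{A-Y}\le\norm{Z}^2$.

(b) Write $e_{ijk}=e_i\otimes e_j\otimes e_k$, and take $X=e_{111}+e_{222}$ and $Z=e_{311}+e_{112}$. Near $X$, both manifolds consist of the tensors whose first unfolding has rank two. So $Z$ is tangent and $e_{312}$ is normal. By Theorem~\ref{thm:orth},
\[
\ORTH_X(tZ)=(e_1+te_3)\otimes e_1\otimes(e_1+te_2)+e_{222}=X+tZ+t^2e_{312}.
\]
In the KLS sweep, $\tilde P_1$ projects onto $\operatorname{span}\{e_1+te_3,e_2\}$. The later steps change nothing, because $\tilde P_2=\tilde P_3=I$ on the star and $Q_2=I$ on the path. Thus $\KLS_X(tZ)=\tilde P_1(X+tZ)$. The difference of the two retractions is $-t^2\tilde P_1e_{312}$, which has the stated norm.

(c) By the optimality part of Theorem~\ref{thm:curv}, we can choose $X$ and $Z$ with $\II(Z,Z)\ne0$. Differentiating $\langle\gamma'',\gamma'\rangle=0$ along the geodesic gives $\langle\gamma'''(0),Z\rangle=-\norm{\II(Z,Z)}^2$. Since $\ORTH_X(tZ)-X-tZ$ is normal at $X$,
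\[
\langle\Exp_X(tZ)-\ORTH_X(tZ),Z\rangle=-\tfrac16t^3\norm{\II(Z,Z)}^2+O(t^4).
\]
By (a), the same expansion holds with $\KLS$ in place of $\ORTH$.
\end{proof}

\subsection{The parallel integrator for matrices}

The question in~\cite{SCK} about the parallel integrator~\cite{CKL} has a short answer. Let $X=U\Sigma V^\top$ be a matrix of rank $r$, let $Z$ be tangent, and put $A=X+Z$. A unit step for the constant field $Z$ computes $K=AV$, $L=A^\top U$ and $S=U^\top AV$. It extends $U$ and $V$ to orthonormal bases $[U,\tilde U]$ and $[V,\tilde V]$ whose ranges contain those of $K$ and $L$. It then truncates the SVD of
\[
[U,\tilde U]\begin{bmatrix}S&L^\top\tilde V\\\tilde U^\top K&0\end{bmatrix}[V,\tilde V]^\top
=A-(I-UU^\top)A(I-VV^\top).
\]
By~\eqref{eq:block}, this matrix is $A$. With truncation to rank $r$, the step is therefore the metric projection. It is a second-order retraction by~\cite{AM}, and Theorem~\ref{thm:main} applies to it with $c=3$.

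\section{Retraction-based time stepping}\label{s:time}

The accelerated forward Euler scheme of~\cite[\S4.1]{SCK} retracts the vector $hY'(0)+\frac12h^2\ddot Y(0)$, where $Y$ solves a differential equation on the manifold. On tree tensor manifolds, its local error has the following explicit bound.

\begin{corollary}\label{cor:afe}
Let $Y:[0,h]\to\M$ be of class $C^3$, with $Y(0)=X$ and $\norm{Y'''}\le b$. Put $Z_h=hY'(0)+\frac12h^2\ddot Y(0)$. If $\norm{Z_h}\le\sigma(X)/8$ and $bh^3\le2\sigma(X)/5$, then
\[
\norm{Y(h)-\ORTH_X(Z_h)}\le\frac{bh^3}5,\qquad
\norm{Y(h)-\KLS_X(Z_h)}\le\frac{bh^3}5+\frac{5\norm{Z_h}^3}{\sigma(X)^2}.
\]
\end{corollary}

\begin{proof}
Since $\ddot Y(0)=\Pi(X)Y''(0)$, Taylor's formula gives $\norm{\Pi(X)(Y(h)-X)-Z_h}\le bh^3/6$. In particular, $\norm{\Pi(X)(Y(h)-X)}\le(\frac18+\frac1{15})\sigma(X)<\sigma(X)/5$. The first bound follows from~\eqref{eq:compare1}, and the second then follows from Theorem~\ref{thm:main}.
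\end{proof}

The Projected Ralston--Hermite scheme of~\cite[\S4.2]{SCK} needs a retraction whose inverse can be evaluated. Theorem~\ref{thm:orth} supplies one on every tree.

\section{Conclusion}\label{s:conclusion}

The second-order property of the KLS retraction holds on all manifolds of tree tensor networks of fixed rank. For steps of length at most $\sigma(X)/8$, its deviation from the geodesic is bounded in terms of the step length and $\sigma(X)$ alone. The orthographic retraction, which links the two in the proof, has a closed form on every tree.

We have not optimized the constants in Theorem~\ref{thm:main}, and their best values are open. The theorem does not cover the root-to-leaves truncation used in~\cite{CLS}. It also says nothing about steps much longer than $\sigma(X)$, and the bound $b$ in Corollary~\ref{cor:afe} may itself grow as $\sigma(X)$ decreases. Whether the accelerated scheme is robust to small singular values is therefore not decided here.

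\end{document}
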